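# Size-independent stability and fast inversion of the scalogram for Gaussian $1/f^\beta$ signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an analytic signal of size $N$ from the modulus of its wavelet transform, observed at every sample and corrupted by Gaussian white noise. On positive frequencies, the wavelet is smooth and positive, vanishes to order $q$ at zero, and has a regular, faster than exponential decay. Dyadic Morlet wavelets are the main example. The signal is Gaussian, with spectrum $1/f^\beta$.

For $0<\beta<2q+1$, and given enough coarse scales, we construct an algorithm of complexity $N$ up to logarithmic factors. At noise level $\sigma\le1$, outside an event of vanishing probability, its mean square error on the signal is at most $C_\varepsilon\sigma^{-\varepsilon}$ times that of linear inversion with known phases, for every $\varepsilon>0$. The constant does not depend on $N$.

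The condition $\beta>0$ is sharp. For centered signals with $\beta\le0$, at any fixed noise level, no estimator is asymptotically better than zero.

## I. Introduction

Many audio processing methods work on the scalogram, the modulus of the wavelet transform, and must then return to a waveform. One would like to know how much is lost with the phases when the scalogram is noisy and the signal is long, and whether the rest can be recovered at a reasonable cost.

Uniqueness is known for Cauchy wavelets [Mallat and Waldspurger, 2015], under band-limitation assumptions [Alaifari et al., 2023; Liu et al., 2026], and for specially constructed continuous transforms [Führ, 2026]. Uniform stability fails in infinite dimension [Cahill et al., 2016; Alaifari and Grohs, 2017]. For wavelets, multiplying the coefficients by a slowly varying phase changes the signal but hardly changes the scalogram [Mallat and Waldspurger, 2015]. Stability results therefore allow one phase per region [Alaifari et al., 2019], or involve a connectivity constant of the signal [Grohs and Rathmair, 2019; Führ and Getter, 2025].

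On the algorithmic side, convex methods have dimension-free guarantees for random measurement vectors [Candès and Li, 2014]. Some spectrograms can be inverted quickly, with error bounds that depend on the size of the signal [Perlmutter et al., 2019]. For scalograms, the fast methods of [Waldspurger, 2017] and [Holighaus et al., 2019] are supported by experiments.

In particular, Waldspurger tested her multiscale algorithm on Gaussian $1/f$ signals, with dyadic Morlet wavelets and white noise. She found an error proportional to the noise, for small and large signals alike. Because of the instabilities above, she measured this error on the modulus and did not expect the signal itself to be accurately recovered. She also observed that signals without low frequencies are harder to reconstruct, and suggested that this difficulty is intrinsic.

This article proves two results in her observation model.

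- For Gaussian $1/f^\beta$ signals with $0<\beta<2q+1$, a quasi-linear algorithm recovers **the signal itself**, up to one global phase. The error is nearly proportional to the noise, with a constant independent of $N$. For $1/f$ signals and fixed noise, the relative error even tends to zero as $N$ grows.
- Low frequencies are necessary. For $\beta\le0$, at any fixed noise level, every estimator is asymptotically uncorrelated with the signal.

To our knowledge, no size-independent error bound was known for scalogram inversion, even with unlimited computing time.

The starting point is the reformulation of [Waldspurger, 2017]. It turns a modulus into the product of a low-frequency and a high-frequency coefficient, so that phases can be propagated by division. We place the two auxiliary wavelets many octaves apart. The signal-to-noise ratio is then so much better at the low one that inherited errors shrink at each step. Most of the work consists in controlling the places where the divisor is small.

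The results have limits. We obtain the error $\sigma^\theta$ for every $\theta<1$, not for $\theta=1$. Cauchy and Gammatone wavelets are not covered. The algorithm differs from Waldspurger's, and its constants are far too large for practical use.

Section II gives the assumptions and Section III the results. Section IV introduces the auxiliary wavelets. The algorithm is described in Section V and analyzed in Section VI. Section VII proves the lower bounds. Three lemmas are proved in the appendices.

## II. Definitions and assumptions

Let $N=2^n\ge8$. Signals are functions on $\mathbb T_N=\frac{2\pi}N\mathbb Z/2\pi\mathbb Z$, with
$$\|h\|^2=\frac1N\sum_t|h(t)|^2,\qquad \hat h[k]=\frac1N\sum_th(t)e^{-ikt},\qquad \kappa*h(t)=\sum_{t'}\kappa(t-t')h(t').$$
We set $\operatorname{dist}(f,g)=\min_\phi\|f-e^{i\phi}g\|$. For a function $\mu$ of the frequency, we write
$$\mu(D)h(z)=\sum_{k=1}^{N-1}\mu(k)\hat h[k]e^{ikz},\qquad z\in\mathbb C.$$
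The unknown $f$ is analytic: its frequencies lie in $\{1,\dots,N/2\}$.

**Wavelets.** Fix $a>1$. The scales are $s_j=2a^j/N$, $0\le j\le J$, and the wavelet transform at scale $s$ is $F_s=\Psi(sD)f$. We assume throughout:

**(W)** $\Psi=e^{-\Phi}$ with $\Phi$ real and smooth on $(0,\infty)$. There are $q>0$ and $\gamma>1$ such that:

- $\Psi(\xi)/\xi^q$ has a finite positive limit at $0$, and $|\Phi^{(r)}(\xi)|\le C_r\xi^{-r}$ for $\xi\le1$, $r\ge1$;
- $|\Phi^{(r)}(\xi)|\le C_r\xi^{\gamma-r}$ for $\xi\ge1$, $r\ge0$, and $\Phi''(\xi)\ge c\,\xi^{\gamma-2}$ for large $\xi$.

This includes the zero-mean Morlet wavelets $e^{-p(\xi-1)^2}-e^{-p}e^{-p\xi^2}$ for every $p>0$, with $q=1$. It also includes the Laplacian wavelet $\xi^2e^{1-\xi^2}$ and the Morse wavelets $\xi^qe^{-\xi^\gamma}$, $\gamma>1$.

**Observations.** For each scale $s$ and each $t\in\mathbb T_N$, we observe
$$Y_s(t)=|F_s(t)|+\tau Z_s(t),$$
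where the $Z_s(t)$ are independent standard normal variables, independent of $f$.

**Octaves.** Let $\vartheta$ be smooth, equal to $1$ on $[0,5/4]$ and to $0$ on $[3/2,\infty)$, and let $\chi(\xi)=\vartheta(\xi)-\vartheta(2\xi)$. Let $\tilde\chi$ be smooth, equal to $1$ on $[5/8,3/2]$ and supported in $[3/5,8/5]$. For $0\le m<n$, set $f_m=\chi(D/2^m)f$. Then
$$f=\sum_mf_m=\sum_m\tilde\chi(D/2^m)f_m,\qquad f_0=\hat f[1]e^{it}.$$

**Signals.** Let $X_k$ be independent standard complex Gaussian variables, and $S_m=2^{m(1-\beta)/2}$.

**(S)** $\hat f[k]=\mathbb E\hat f[k]+\lambda_kX_k$ for $1\le k\le N/2$. Moreover, $C_f^{-1}\le k^{\beta/2}\lambda_k\le C_f$, and $|\mathbb Ef_m(t)|\le C_fS_m$ for all $m,t$.

The algorithm does not know the mean. For $\beta=1$, (S) covers the sum of any bounded analytic signal and a pink noise, in the spirit of smoothed analysis [Spielman and Teng, 2004].

Under (S), $(\mathbb E|f_m(t)|^p)^{1/p}\le C\sqrt p\,S_m$. Hence any deterministic convex combination $\mathsf a$ of the variables $|f_m(t)|/S_m$ satisfies
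$$\mathbb P(\mathsf a>u)\le Ce^{-cu^2}.\tag{1}$$

We write $\tau=\sigma N^{(1-\beta)/2}$, so that $\sigma$ measures the noise relative to the finest wavelet coefficients. The noise-to-signal ratio in octave $m$ is
$$\delta_m=\frac{\tau\sqrt{2^m/N}}{S_m}=\sigma\,(2^m/N)^{\beta/2}.\tag{2}$$
Constants $c,C$ depend only on $\Psi,a,\beta,C_f$ and on their subscripts. They never depend on $N$ or $\sigma$.

## III. Well-posedness in the presence of noise

We count exact arithmetic operations and comparisons. Evaluations of elementary functions, of $\Psi$, $\Phi'$ and of the fixed cutoffs have unit cost.

**Theorem III.1.** *Assume (W) and (S), with $0<\beta<2q+1$, $0<\sigma\le N^{\beta/2}$ and $a^J\ge N\log(1/\delta_0)$. Given $\beta$, $C_f$ and $\sigma$, Algorithm 1 computes a signal $f_{rec}$ in at most $CN\log^9(N+1/\sigma)$ operations. There is an event $\mathcal E$, depending only on $f$, with*
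$$\mathbb P(\mathcal E)\le C\exp\big(-\sqrt{\log(1/\delta_0)}\big),$$
*such that, for every $\theta\in(0,1)$,*
$$\mathbb E\big[1_{\mathcal E^c}\operatorname{dist}(f,f_{rec})^2\big]\le C_\theta\sum_{m<n}S_m^2\min(1,\delta_m)^{2\theta}.\tag{3}$$
*If $\sigma\le1$, the right-hand side is at most $C_\theta\,\sigma^{2\theta}N^{1-\beta}$. In addition,*
$$\mathbb E\big[1_{\mathcal E}\operatorname{dist}(f,f_{rec})^2\big]\le C\,\mathbb P(\mathcal E)^{1/2}\,\mathbb E\|f\|^2.$$

For fixed $\sigma$, the condition on $J$ asks for $O(\log\log N)$ scales beyond the usual $\log_aN$.

If the complex coefficients were observed with the same noise, linear inversion would have a mean square error of order $\tau^2=\sigma^2N^{1-\beta}$. Losing the phases thus costs at most a factor $C_\varepsilon\sigma^{-\varepsilon}$. Up to this factor, the order is optimal.

**Proposition III.2.** *Assume (W) and (S), with $\beta>0$ and $\sigma\le1$. For any $J$, every estimator $g$ satisfies $\mathbb E\operatorname{dist}(f,g)^2\ge c\,\sigma^2N^{1-\beta}$.*

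The next theorem concerns wide spectra without a strong peak. It applies, for instance, to white noise and to band-pass noise.

**Theorem III.3.** *Assume (W). Let $\hat f[k]=\lambda_kX_k$, where $(\lambda_k)_{1\le k\le N/2}$ is nonnegative and unimodal, with maximum $\lambda_*>0$. Set*
$$\Sigma^2=\sum_k\lambda_k^2,\qquad B=\lceil\Sigma^2/\lambda_*^2\rceil,\qquad\sigma_*=\frac{\tau}{\lambda_*\sqrt N}.$$
*If $B\ge2$, then for any $J$ and every estimator $g$ with $\|g\|=1$,*
$$\mathbb E|\langle f,g\rangle|^2\le C\,\Sigma^2\Big(\frac1{\log B}+\frac1{\sigma_*\sqrt{\log B}}\Big),$$
*where $C$ depends only on $\Psi$ and $a$.*

**Corollary III.4.** *Assume (W). Let $\hat f[k]=k^{-\beta/2}X_k$, fix $\sigma\in(0,1]$ and $\theta\in(0,1)$, and suppose $a^J\ge N\log(1/\delta_0)$. Let $\mathrm{err}_N$ be the infimum of $\mathbb E\operatorname{dist}(f,g)^2/\mathbb E\|f\|^2$ over all estimators. Then:*

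| Spectrum | Behavior for large $N$ |
|---|---|
| $\beta\le0$ | $\mathrm{err}_N\to1$ |
| $0<\beta<1$ | $c\sigma^2\le\mathrm{err}_N\le C_\theta\sigma^{2\theta}$ |
| $\beta=1$ | $c\sigma^2/\log N\le\mathrm{err}_N\le C_\theta\sigma^{2\theta}/\log N$ |
| $1<\beta<2q+1$ | $\mathrm{err}_N\to0$ |

*Algorithm 1 attains the upper bounds in the last three cases.*

*Proof.* For $\beta\le0$, we have $\sigma_*\asymp\sigma$ and $B\asymp N$. Apply Theorem III.3 and the inequality $\operatorname{dist}(f,g)^2\ge\|f\|^2-|\langle f,g/\|g\|\rangle|^2$. For $\beta>0$, apply Theorem III.1 and Proposition III.2, noting that $\mathbb P(\mathcal E)^{1/2}=o(1/\log N)$. ∎

## IV. Reformulation with distant auxiliary wavelets

In Sections IV to VI, the hypotheses are those of Theorem III.1. We fix
$$b=q+\tfrac{1-\beta}2>0,\quad\alpha=\tfrac{\min(1,\beta)}{100},\quad r_0=2+\tfrac2b,\quad r_1=\lceil17r_0\rceil,\quad p_0=4r_1,\quad M=\lceil7p_0^2/\alpha\rceil.$$

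### A. The auxiliary wavelets

Octave $m$ is *active* if $\delta_m\le\delta_*$, where $\delta_*$ is a small constant. For an active octave, we usually drop the index $m$, and set
$$K=2^m,\qquad\Lambda=\log(1/\delta),\qquad\ell=\Lambda^{0.95},\qquad\Gamma=e^{\ell^{0.6}},$$
$$\rho=\sqrt\ell/K,\qquad T=\ell/K,\qquad\Omega=(\Lambda/\ell)^{2/(1+\gamma)}.$$
The constant $\delta_*$ is chosen last, independently of $\theta$, so that $\ell$ is as large as we need. Note that $\ell\Omega=o(\Lambda)$ and $\Lambda=o(\ell\Omega^\gamma)$, and that $\ell_m$ decreases with $m$.

An active octave is a *bottom* octave if $T>1$, and is *regular* otherwise. The bottom octaves are those with $m<m_*$, for some $m_*\le1+\log_2\ell_0$. They satisfy $\Lambda_m\ge\Lambda_0/2$ and $\ell_m\ge\ell_0/2$.

Let $\mathcal S$ be the set of the $M$ smallest scales with $sK\ge\ell^{1/\gamma}$. They exist by the assumption on $J$, and satisfy $sK\asymp\ell^{1/\gamma}$.

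For $m\ge1$, we cut the octave into channels. Take $\varpi$ smooth, supported in $[-1,1]$, with $\sum_{\nu\in\mathbb Z}\varpi(\cdot-\nu)=1$. For the at most $2\sqrt\ell$ integers $\nu$ such that $\omega_\nu=\nu/\rho\in[K/2,2K]$, set
$$\varphi_\nu(k)=\chi(k/K)\,\varpi(\rho k-\nu).$$
Then $f_m=\sum_\nu\varphi_\nu(D)f$.

For $s\in\mathcal S$, let $y=y_{s,\nu}=s\Phi'(s\omega_\nu)$. By (W), $y\asymp T$ and $|y_{s,\nu+1}-y_{s,\nu}|\le C\rho$. With $\omega=\omega_\nu$, define
$$H_{s,\nu}(z)=\frac{e^{-y\omega}F_s(z-iy)}{S\,\Psi(s\omega)},\qquad L_{s,\nu}(z)=\frac{F_s(z+iy)}v.$$
Here $v=T^{(\beta-1)/2}\Psi(s/T)$ for regular octaves and $v=\Psi(s)e^{-y}$ for bottom ones. The function $H$ is concentrated near the frequency $\omega$, and $L$ near $\max(1,K/\ell)$.

With $L^*(z)=\overline{L(\bar z)}$, the identity of [Waldspurger, 2017] reads
$$Q(z):=H(z)L^*(z)=\frac{e^{-y\omega}}{Sv\,\Psi(s\omega)}\sum_{|k|<N/2}\widehat{|F_s|^2}[k]\,e^{ik(z-iy)}.\tag{4}$$
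Indeed, the sum is the value of $F_sF_s^*$ at $z-iy$. The factor in front of it is at most $S^{-2}e^{C\ell}$.

For regular octaves, $L_{s,\nu}(z)=U_s(z+iy_{s,\nu})$, where $U_s=F_s/v$. We choose $C_1\ge2$ such that all the $y_{s,\nu}$ lie in $[2T/C_1,C_1T/2]$, and set
$$\mathcal R=\{z:\ |\operatorname{Re}z|\le T,\ T/C_1\le\operatorname{Im}z\le C_1T\}.$$
We write $H[h]$, $L[h]$, $U[h]$ when $f$ is replaced by $h$.

### B. Localization

Let $P_u$ be the probability on $\mathbb T_N$ proportional to $(1+|t|/u)^{-2}$, where $|t|\le\pi$. We also write $P_u$ for convolution with it.

For $0\le m'<n$, set $x=2^{m'}T$ and $P_{m,m'}=P_{\max(T,2^{-m'})}$. For a small constant $c_0>0$, define
$$w_{m,m'}=\begin{cases}1&\text{if }m\text{ is a bottom octave and }m'<m,\\ \min(1,x)^b\,e^{-c_0x}&\text{otherwise.}\end{cases}$$

**Lemma IV.1.** *Let $m\ge1$ be active. Let $h$ be any signal, $K'=2^{m'}$ and $h'=\tilde\chi(D/K')h$.*

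1. *For every scale $s$, $|\Psi(sD)h'|\le C(sK')^qe^{-c(sK')^\gamma}P_{1/K'}|h|$.*
2. *$|L_{s,\nu}[h'](t)|\le Cw_{m,m'}P_{m,m'}|h|(t)/S_{m'}$. If $m$ is regular, the same bound holds for $\sup_{t+\mathcal R}|U_s[h']|$.*
3. *$\sup_{|z|\le2\rho}|e^{-i\omega z}H_{s,\nu}[h'](t+z)|\le C2^{-b|m-m'|}(P_\rho+P_{1/K'})|h|(t)/S_{m'}$.*
4. *$\varphi_\nu(D)f=S\,\kappa_{s,\nu}*H_{s,\nu}$ for an explicit kernel such that, for all $r$,*
$$|\kappa_{s,\nu}(t)|\le C_r(1+|t|/\rho)^{-r}P_\rho(t).$$
*The kernel of $\sum_{\nu_1\le\nu\le\nu_2}\varphi_\nu(D)$ has $l^1$-norm at most $C\log\ell$.*
5. *If $s'$ is the smallest scale with $s'K\ge1$, then $|f_m|\le R_m:=C_0P_{1/K}|F_{s'}|$, for a constant $C_0$.*

The proof is in Appendix A.

### C. Estimation of the products

For random signals, set $\|\zeta\|_p=(\mathbb E\frac1N\sum_t|\zeta(t)|^p)^{1/p}$. A nonnegative random signal, determined by $f$ and $Z$, is *of noise size* if
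$$\|\zeta\|_p\le C_{p,\theta}\,\delta^\theta\qquad\text{for all }p<\infty,\ \theta<1.$$
The letter $\zeta$ denotes such signals and may change from line to line. This class is stable under averages and under multiplication by $e^{C\ell\Omega}$. By Hölder's inequality, it is also stable under multiplication by a signal whose moments are all bounded.

An event depending on $t$ is *negligible* if its indicator is of noise size. A probability bound $Ce^{-c\ell^{1.1}}$ is sufficient, since $\Lambda=o(\ell^{1.1})$.

Let $Y_s^{av}$ be the moving average of $Y_s$ over $\lceil\delta N/K\rceil$ consecutive samples. Define $\tilde Q$ by the right-hand side of (4), with $|F_s|^2$ replaced by $(Y_s^{av})^2$ and the sum restricted to $|k|\le\Omega K$. Set $\tilde R_m=C_0|P_{1/K}Y_{s'}|$.

For $m=0$ and $s=\min\mathcal S$, set $\Xi=\|F_s\|^2/\Psi(s)^2$ and $\tilde\Xi=\|Y_s^{av}\|^2/\Psi(s)^2$.

**Lemma IV.2.** *The quantities*
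$$\zeta^Q(t)=\sup_{|z|\le2\rho}|e^{-i\omega z}(\tilde Q-Q)(t+z)|,\qquad|\tilde R_m-R_m|/S,\qquad|\tilde\Xi-\Xi|$$
*are of noise size.*

The proof is in Appendix B.

### D. Small values of the divisor

Let $\mathcal E$ be the event that $|\hat f[1]|<1/\Gamma_0$, or that $|L_{s,\nu}(t)|<1/\Gamma_m$ for some bottom octave $m\ge1$ and some $s,\nu,t$. If no octave is active, $\mathcal E$ is empty.

For a regular octave, set $d=\lceil\ell^2\rceil$ and
$$f^\flat=\sum_{m'\le m}f_{m'},\qquad f^\circ=\sum_{|m'-m|\le r_0\log_2\ell}f_{m'}.$$
Let $l_r(t)$ be the Taylor coefficients at $0$ of $z\mapsto L_{s,\nu}[f^\flat](t+\rho z)$, and
$$\mathfrak m(t)=\max_{0\le r<\sqrt\ell}d^{-r}|l_r(t)|,\qquad A_{s,\nu}(t)=1+\min\big(\Gamma,1/\mathfrak m(t)\big).$$
Let $\mathcal F_m$ be the $\sigma$-field generated by the $X_k$ with $k\le K\ell^{-r_0}/2$. Note that $f^\circ$ is independent of $\mathcal F_m$. For bottom octaves, we simply set $A_{s,\nu}=\Gamma$.

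**Lemma IV.3.** *We have $\mathbb P(\mathcal E)\le Ce^{-\sqrt{\Lambda_0}}$. For a regular octave and any $s,\nu,t$:*

1. *the event $\mathfrak m(t)<1/\Gamma$ is negligible;*
2. *$\mathbb E[A_{s,\nu}(t)^p\mid\mathcal F_m]^{1/p}\le3\ell^{3p}$ for every integer $1\le p\le\sqrt\ell$;*
3. *$\mathbb P\big(\max_{s\in\mathcal S}|L_{s,\nu}[f^\circ](t)|\le\epsilon\big)\le C\epsilon^{2M}$ for every $\epsilon>0$.*

The proof is in Appendix C.

## V. Description of the algorithm

The algorithm keeps an estimate $g_m$ of each octave $f_m$. Set $G=\sum_m\tilde\chi(D/2^m)g_m$, $\tilde L=L[G]$ and $\tilde U=U[G]$. Let $\Pi_R$ be the projection of $\mathbb C$ onto the closed disc of radius $R$. We describe one update $g\mapsto g^+$. For inactive octaves, $g_m^+=0$.

### A. Division

Let $m\ge1$ be active. For every $s,\nu,t$, we compute an estimate $\tilde H(t)$ of $H(t)$.

If $m$ is a bottom octave, or if $|\tilde L(t)|\ge1/\ell$, we set
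$$\tilde H(t)=\Pi_\ell\big(\tilde Q(t)/\overline{\tilde L(t)}\big).$$
A division by zero returns $0$.

Otherwise, we divide on a small circle around $t$. Let $\mathsf q$ and $\mathsf l$ be the Taylor polynomials of degree $d$ of
$$z\mapsto e^{-i\omega\rho z}\tilde Q(t+\rho z)\qquad\text{and}\qquad z\mapsto\tilde L^*(t+\rho z).$$
Among polynomials of degree at most $d$, let $\mathsf p$ minimize the $L^2$-norm of $\mathsf q-\mathsf p\mathsf l$ on the unit circle, with $\mathsf p=0$ if $\mathsf l=0$. We set $\tilde H(t)=\Pi_\ell(\mathsf p(0))$.

### B. Synthesis

Split the channel indices into at most $C\ell^{3\alpha}$ intervals $I$, each with at most $\ell^{1/2-3\alpha}$ elements. Let $\nu_I=\min I$, and let $s(I,t)\in\mathcal S$ maximize $|\tilde L_{s,\nu_I}(t)|$. Then
$$g_m^+(t)=\Pi_{\tilde R_m(t)}\Big(S\sum_I\sum_{\nu\in I}\big(\kappa_{s(I,t),\nu}*\tilde H_{s(I,t),\nu}\big)(t)\Big).\tag{5}$$

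Octave $0$ fixes the global phase. For this octave and $s=\min\mathcal S$, let
$$\mathsf n(h)^2=\sum_{k=2}^{N-1}|\hat h[k]|^2\,\Psi(sk)^2/\Psi(s)^2,$$
so that $\Xi=|\hat f[1]|^2+\mathsf n(f)^2$. We set
$$g_0^+(t)=\big(\tilde\Xi-\mathsf n(G)^2\big)_+^{1/2}\,e^{it}.\tag{6}$$

> **Algorithm 1**
>
> **Input:** the noisy scalogram $(Y_s)$.
>
> 1. Compute $\tilde Q$, $\tilde R_m$ and $\tilde\Xi$ for the active octaves.
> 2. Set $g=0$.
> 3. Repeat $\lceil2\log_2(1/\delta_0)\rceil$ times: replace $g$ by $g^+$, using (5) and (6).
>
> **Output:** $f_{rec}=G$.

Each Taylor coefficient is computed for all $t$ with one FFT, and each least-squares problem costs $O(d^3)$ operations. One update of one octave thus costs $O(N\sqrt\ell\,(\ell^2\log N+\ell^6))$. This gives the complexity stated in Theorem III.1.

## VI. Analysis of the algorithm

The data and the random bounds defined below are unchanged when $f$ is multiplied by a unit complex number. When proving inequalities for a given realization, we may therefore assume $\hat f[1]>0$. Set
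$$e_m=|g_m-f_m|/S_m,\qquad e_m^+=|g_m^+-f_m|/S_m,\qquad\eta=\eta_m=\sum_{m'}w_{m,m'}P_{m,m'}e_{m'}.$$
By Lemma IV.1(2) and the form of $P_u$,
$$|\tilde L-L|(t)\le C\eta(t),\qquad\sup_{t+\mathcal R}|\tilde U_s-U_s|\le C\eta(t),\qquad\eta(t')\le\Big(1+\frac{|t-t'|}T\Big)^2\eta(t).\tag{7}$$
The second bound is for regular octaves. Nothing is assumed about $g$, and the signals $\zeta$ never depend on it.

### A. Error of one division

**Lemma VI.1.** *On $\mathcal E^c$, for every active $m\ge1$ and all $s,\nu$,*
$$|\tilde H_{s,\nu}-H_{s,\nu}|\le C\ell^2A_{s,\nu}\,\eta+\zeta.$$

*Proof.* Fix $t$. Since $|\tilde H-H|\le\ell+|H|$, negligible events can be absorbed into $\zeta$. Let $\mathsf h(z)=e^{-i\omega\rho z}H(t+\rho z)$. By (1) and Lemma IV.1(3), we may assume $|\mathsf h|\le\ell$ for $|z|\le2$. Then $\Pi_\ell$ does not increase the error, and the error is at most $2\ell$.

A plain division has error at most
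$$\big(\zeta^Q(t)+C\ell\eta(t)\big)/|\tilde L(t)|.$$
This suffices for a regular octave with $|\tilde L(t)|\ge1/\ell$. For a bottom octave, it suffices if $|\tilde L(t)|\ge1/(2\Gamma)$. If this fails, then $\eta(t)\ge c/\Gamma$ by (7) and the definition of $\mathcal E$, and the bound $2\ell$ suffices.

It remains to treat the least-squares case. By (1) and Lemmas IV.1(2) and IV.3(1), we may assume $\mathfrak m(t)\ge1/\Gamma$ and, on the disc of center $t$ and radius $2\rho$,
$$|L|\le\ell,\qquad|L-L[f^\flat]|\le e^{-c_0\ell}\le\mathfrak m(t)/4.$$

Let $\mathcal M(\mathsf u)$ be the geometric mean of $|\mathsf u|$ on the unit circle. It is multiplicative, and $|\mathsf u(0)|\le\mathcal M(\mathsf u)\le\|\mathsf u\|_{L^2}$. The coefficients of a polynomial of degree at most $d$ satisfy $|\mathsf u_r|\le\binom dr\mathcal M(\mathsf u)$ [Mahler, 1960]. Together with Cauchy's estimates and (7), this gives
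$$\mathcal M(\mathsf l)\ge\tfrac34\mathfrak m(t)-C\eta(t).$$
If $C\eta(t)\ge\mathfrak m(t)/4$, the bound $2\ell$ again suffices. Otherwise, $\mathcal M(\mathsf l)\ge\mathfrak m(t)/2$.

Let $\mathsf h_d$ be the Taylor polynomial of degree $d$ of $\mathsf h$. On the unit circle, Taylor truncation changes a function by at most $2^{-d}$ times its maximum on $|z|\le2$. By (4) and (7), we thus have on this circle
$$|\mathsf q-\mathsf h_d\mathsf l|\le C\big(\zeta^Q(t)+\ell\eta(t)+\ell^22^{-d}\big).$$
By the minimality of $\mathsf p$,
$$|\mathsf p(0)-H(t)|\,\mathcal M(\mathsf l)\le\|(\mathsf p-\mathsf h_d)\mathsf l\|_{L^2}\le2\|\mathsf q-\mathsf h_d\mathsf l\|_{L^2}.$$
Since $1/\mathfrak m(t)\le\min(\Gamma,A_{s,\nu}(t))$, the lemma follows. ∎

### B. Error of one update

Passing from the frequency $K/\ell$ to $K$ gains only a factor $\ell^{\beta/2}$ in (2), so the loss in Lemma VI.1 is too large. We now show that the typical loss is only $\ell^{6\alpha}$.

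**Proposition VI.2.** *For each active $m$, there are random signals $0\le W_m\le\Gamma_m^2$ and $\zeta_m$, the latter of noise size, such that on $\mathcal E^c$, for every $g$,*
$$e_m^+\le W_m\eta_m+\zeta_m.\tag{8}$$
*If $m$ is regular, $W_m(t)$ is a function of the $X_k$ with $k\le2K\ell^{r_0}$, and*
$$\mathbb E[W_m(t)^{p_0}\mid\mathcal F_m]^{1/p_0}\le2\ell^{6\alpha}.\tag{9}$$

*Proof.* **Octave 0.** By convexity, $\Psi(sk)/\Psi(s)\le e^{-c\ell(k-1)}$ for $k\ge2$. As $P_T$ is comparable to the uniform probability, $\mathsf n(G-f)\le C\eta(t)$ for every $t$.

The error is always at most $\tilde\Xi^{1/2}+|\hat f[1]|$. We may therefore discard a negligible event and assume that it is at most $2\ell$, and that $\mathsf n(f)\le1$. This settles the case $\eta(t)>1$. If $\eta(t)\le1$, then
$$e_0^+(t)\le\frac{|\tilde\Xi-\Xi|+|\mathsf n(G)^2-\mathsf n(f)^2|}{|\hat f[1]|}\le\zeta+C\Gamma\eta(t).$$
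So (8) holds with $W_0=\Gamma^2$.

**A general bound.** Let $m\ge1$. By Lemmas IV.1(5) and IV.2, the projection in (5) increases the normalized error by at most $\zeta$. It also guarantees
$$e_m^+\le2R_m/S+\zeta.\tag{10}$$
Let $\bar A$ be the average of $P_\rho A_{s,\nu}$ over all $s,\nu$. Lemmas IV.1(4) and VI.1 and the last inequality of (7) give
$$e_m^+\le\sum_{s,\nu}|\kappa_{s,\nu}|*|\tilde H_{s,\nu}-H_{s,\nu}|+\zeta\le\ell^3\bar A\,\eta+\zeta.\tag{11}$$
For bottom octaves, this proves (8) with $W_m=\Gamma^2$.

**The bad event.** Let $m$ be regular, and fix $t$. Let $\mathcal N(f)$ be the maximum of the following $O(\ell)$ seminorms of $f$:
$$\frac{R_m(t)}S,\qquad\frac{\big|\sum_{\nu_1\le\nu\le\nu_2}\varphi_\nu(D)f(t)\big|}{S\log\ell},\qquad P_\rho|H_{s,\nu}|(t),\qquad\sup_{t+\mathcal R}|U_s|.$$
By Lemma IV.1, each of them, evaluated at $f^\circ$, is at most $C$ times a variable satisfying (1). At $f-f^\circ$, the same holds with the factor $C\ell^{-2}$, by the choice of $r_0$. The event $\mathcal N(f-f^\circ)>1/\ell$ is therefore negligible, and (10) lets us discard it.

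Let $\mathcal B$ be the event that $\mathcal N(f^\circ)>\ell^\alpha$, or that $\max_s|L_{s,\nu}[f^\circ](t)|<2\ell^{-\alpha}$ for some $\nu$. It depends only on $f^\circ$. By (1) and Lemma IV.3(3),
$$\mathbb P(\mathcal B)\le C\ell^{1/2-2\alpha M}\le C\ell^{1/2-14p_0^2}.$$
We set
$$W_m(t)=\ell^{6\alpha}+\big(\ell^{-4p_0}+\ell^31_{\mathcal B}\big)\bar A(t).$$
This is at most $\Gamma^2$ and has the required measurability. By Lemma IV.3(2) and the Cauchy–Schwarz inequality, the left-hand side of (9) is at most $\ell^{6\alpha}+3\ell^{-p_0}+C\ell^{4-p_0}$. This proves (9).

On $\mathcal B$, (8) follows from (11). We may thus assume
$$\mathcal N(f)\le2\ell^\alpha,\qquad\max_s|L_{s,\nu}(t)|\ge\ell^{-\alpha}\quad\text{for all }\nu.$$
If $\eta(t)\ge\ell^{-2\alpha}$, then (10) gives $e_m^+(t)\le4\ell^{3\alpha}\eta(t)+\zeta(t)$. So we also assume $\eta(t)<\ell^{-2\alpha}$.

**Outside the bad event.** Call $t'$ *near* if $|t'-t|\le\ell^{1/4}\rho$. The decay of $\kappa_{s,\nu}$ shows, as in (11), that the other points contribute at most $\ell^{-4p_0}\bar A(t)\eta(t)+\zeta(t)$ to the error.

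Fix $I$, and let $s=s(I,t)$ and $z_0=t+iy_{s,\nu_I}$. By (7) and the choice of $s$, we have $|\tilde U_s(z_0)|\ge\frac34\ell^{-\alpha}$, and $|\tilde U_s|\le C\ell^\alpha$ on $t+\mathcal R$.

The points $t'+iy_{s,\nu}$, with $t'$ near and $\nu\in I$, lie in a disc of center $z_0$ and radius $C\ell^{-3\alpha}T$. On this disc, Cauchy's estimates give $|\tilde U_s'|\le C\ell^\alpha/T$, hence $|\tilde U_s|\ge\ell^{-\alpha}/2$. The function $E=(U_s-\tilde U_s)/\tilde U_s$ satisfies there
$$|E|\le C\ell^\alpha\eta(t)\le1,\qquad|E'|\le C\ell^{3\alpha}\eta(t)/T.$$

At near points, the algorithm thus performs a plain division. Since $Q/\overline{\tilde L}=H(1+\bar E)$,
$$\big|\tilde H(t')-H(t')-H(t')\overline{E(t'+iy_{s,\nu})}\big|\le\ell\zeta^Q(t')+2|H(t')|1_{|H(t')|>\ell/2}.$$
The right-hand side is of noise size. It remains to bound the sum, over $I$ and $\nu\in I$, of
$$\sum_{t'\text{ near}}\kappa_{s,\nu}(t-t')\,H_{s,\nu}(t')\,\overline{E(t'+iy_{s,\nu})}.$$

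We replace $t'$ by $t$ in the argument of $E$, then extend the sum to all $t'$. By Lemma IV.1(4) and $\rho/T=\ell^{-1/2}$, this changes it by at most
$$C\ell^{3\alpha-1/2}\eta(t)\,P_\rho|H_{s,\nu}|(t).$$
Over all channels, these changes total at most $C\ell^{4\alpha}\eta(t)$. For each $I$, what is left is
$$S^{-1}\sum_{\nu\in I}\overline{E(t+iy_{s,\nu})}\,\varphi_\nu(D)f(t).$$
The sequence $E(t+iy_{s,\nu})$, $\nu\in I$, has maximum and total variation at most $C\ell^\alpha\eta(t)$. Summation by parts bounds this expression by $C\ell^{2\alpha}(\log\ell)\,\eta(t)$.

There are at most $C\ell^{3\alpha}$ intervals. The near points thus contribute at most $\ell^{6\alpha}\eta(t)+\zeta(t)$, which proves (8). ∎

### C. Propagation of errors across scales

*Proof of Theorem III.1.* If no octave is active, $f_{rec}=0$ and the bounds are immediate. Otherwise, it suffices to treat $\theta\in[1/2,1)$. For inactive $m$, set $w_{m,m'}=0$ and $\zeta_m=|f_m|/S_m$.

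Let $n_{it}$ be the number of iterations. Iterating (8) bounds the final error $e_m$, on $\mathcal E^c$, by a sum over paths $m=m_0,m_1,\dots,m_r$ with $r\le n_{it}$. A path contributes $\prod_{j<r}w_{m_j,m_{j+1}}$ times an average, over deterministic shifts $h_j$, of
$$\zeta_{m_r}(t+h_r)\prod_{j<r}W_{m_j}(t+h_j).$$
When $r=n_{it}$, $\zeta_{m_r}$ is replaced by the initial error $|f_{m_r}|/S_{m_r}$.

A path may return many times to a place where $W$ is large. We use conditional expectations only for the steps after which it does not return.

**Long steps.** A step $m\to m'$ is *long* if $m$ is regular and $m-m'\ge0.3\log_2\ell_m$, that is, $x=2^{m'}T_m\le\ell_m^{0.7}$. A long step $m_j\to m_{j+1}$ is *final* if the rest of the path never exceeds $m_{j+1}$.

Number the final steps in order, and split them into $r_1$ classes according to their number modulo $r_1$. If two steps of one class start at $m>m'$, then $m-m'\ge5r_0\log_2\ell_m$. Since $\ell_{m'}\le\ell_m(1+m-m')$, this implies
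$$2\cdot2^{m'}\ell_{m'}^{r_0}\le2^m\ell_m^{-r_0}/2.$$
So $W_{m'}$ is $\mathcal F_m$-measurable.

We apply (9) repeatedly in each class, starting from the highest octave. Hölder's inequality between the classes, with $p_0=4r_1$, then gives
$$\Big\|\prod_{j\text{ final}}W_{m_j}(\cdot+h_j)\Big\|_4\le\prod_{j\text{ final}}2\ell_{m_j}^{6\alpha}.$$

For all other steps, we use $W_m\le\Gamma_m^2$. We charge a long, non-final step $j$ to the first later step $k$ with $m_{k+1}>m_{j+1}$. Then $m_k\le m_{j+1}<m_{k+1}$, and $\Gamma_{m_j}\le\Gamma_{m_k}$.

If $j<j'$ are both charged to $k$, then $m_{j'+1}<m_{j'}\le m_{j+1}$. The steps charged to $k$ therefore have distinct endpoints in $[m_k,m_{k+1})$, and there are at most $m_{k+1}-m_k$ of them.

The contribution of a path thus has $\|\cdot\|_2$-norm at most $\|\zeta_{m_r}\|_4\prod_{j<r}\bar w_{m_j,m_{j+1}}$, where
$$\bar w_{m,m'}=\begin{cases}2\ell_m^{6\alpha}\,w_{m,m'}&\text{for long steps,}\\ \Gamma_m^{2+2(m'-m)_+}\,w_{m,m'}&\text{otherwise.}\end{cases}$$

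**Contraction.** Set $V_m=\delta_m^\theta\,\Gamma_0^{-3(m_*-m)_+}$. We claim that, for active $m$,
$$\sum_{m'}\bar w_{m,m'}V_{m'}/V_m\le\tfrac12.\tag{12}$$
There are three kinds of terms.

- For long steps, $V_{m'}/V_m\le(x/\ell)^{\beta/4}$. As $x$ runs through a geometric sequence and $b>0$, their sum is at most $C\ell^{6\alpha-\beta/4}$.
- For a bottom octave and $m'<m$, the sum is at most $\sum_{r\ge1}\Gamma_0^{2-3r}\le2/\Gamma_0$.
- In all other cases, $x>\ell^{0.7}$ and $(m'-m)_+\le x/\ell$. If $m$ is a bottom octave, then $x\ge\ell_0/2$, so $\log\Gamma_0^{3m_*}=o(x)$. Hence $\Gamma_m^{2+2(m'-m)_+}V_{m'}/V_m\le e^{c_0x/2}$, and these terms sum to at most $Ce^{-c\ell^{0.7}}$.

Since $6\alpha<\beta/4$, (12) holds for $\delta_*$ small enough, uniformly in $\theta$.

**End of the proof.** We have $\|\zeta_m\|_4\le C_\theta V_m$ for every $m$. For regular octaves, this is the definition of noise size. For bottom octaves, use the exponent $(1+\theta)/2$ and $\log\Gamma_0^{3m_*}=o(\Lambda_m)$. For inactive octaves, use $V_m\ge\delta_*$.

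Moreover, $V_m\ge V_0\ge\delta_0^2$, so the initial errors have $\|\cdot\|_4$-norm at most $C\delta_0^{-2}V_m$. Summing over paths with (12) gives
$$\|1_{\mathcal E^c}e_m\|_2\le2C_\theta V_m+C2^{-n_{it}}\delta_0^{-2}V_m\le C_\theta\,\delta_m^\theta.$$

We also have $\|e_m\|_4\le C$ for all $m$, by (6), (10) and (S). The supports of the $\tilde\chi(\cdot/2^m)$ have bounded overlap, so
$$\operatorname{dist}(f,f_{rec})^2\le C\sum_mS_m^2\|e_m\|^2.$$
This proves (3). The bound on $\mathcal E$ follows from the Cauchy–Schwarz inequality and $\sum_mS_m^2\le C\,\mathbb E\|f\|^2$.

Finally, let $\sigma\le1$. Increasing $\theta$ if necessary, we may assume $\beta(1-\theta)<1$. Then $\sum_mS_m^2\delta_m^{2\theta}$ is an increasing geometric sum, bounded by $C_\theta\sigma^{2\theta}N^{1-\beta}$. ∎

## VII. Lower bounds

### A. Optimality of the rate

*Proof of Proposition III.2.* We use the argument of [van Trees, 1968]. Identify $f$ with the vector of $\mathbb R^N$ formed by its Fourier coefficients. Projecting $g$ onto analytic signals only decreases the error, so we assume that $g$ is analytic.

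Let $\Pi$ be the orthogonal projection onto $(\mathbb Cg)^\perp$. It depends only on $Y$, has real rank at least $N-2$, and satisfies $\|\Pi f\|\le\operatorname{dist}(f,g)$.

The joint density $p(f,Y)$ is locally Lipschitz in $f$, with Gaussian decay. Integration by parts gives
$$N-2\le-\mathbb E\langle\Pi f,\nabla_f\log p\rangle\le\big(\mathbb E\operatorname{dist}(f,g)^2\big)^{1/2}\big(\mathbb E|\nabla_f\log p|^2\big)^{1/2}.$$
The gradient of $|F_s(t)|$ has squared norm $\sum_k\Psi(sk)^2$, and $\sum_s\Psi(sk)^2\le C$. Hence
$$\mathbb E|\nabla_f\log p|^2\le C\sum_k\lambda_k^{-2}+CN^2\tau^{-2}\le CN^{1+\beta}\sigma^{-2}.$$
The result follows. ∎

### B. Necessity of the low frequencies

*Proof of Theorem III.3.* We twist the phase by a logarithmic profile, as in the theorem of [Mermin and Wagner, 1966]. An argument of this type was used for synchronization on planar grids by [Abbe et al., 2018]. Here the two dimensions are time and scale.

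Fix $x,x'\in\mathbb T_N$. Let
$$h=\sum_{d=1}^B\frac1d,\qquad\phi(t)=\frac1h\sum_{d=1}^B\frac{\cos d(t-x)}d=\sum_{0<|d|\le B}\phi_de^{idt}.$$
Then $h\ge\log B$, $\phi(x)=1$ and $|\phi_d|=1/(2h|d|)$. Since $B\le N/2$, we also have $\|\phi\|\le C/h$.

Extend $(X_k)$ to an independent family indexed by $\mathbb Z/4N\mathbb Z$, and extend $\lambda_k$ and $\Psi$ by zero. The flow
$$\dot X_k=i\sum_d\phi_dX_{k-d}$$
is unitary, so it preserves the law of $X$. Dots denote derivatives along this flow.

**Effect on the signal.** By unimodality, $\sum_k|\lambda_{k+d}-\lambda_k|^2\le2|d|\lambda_*^2$. Therefore, for every $t$,
$$\big(\mathbb E|\dot f(t)-i\phi(t)f(t)|^2\big)^{1/2}\le\sum_d|\phi_d|\sqrt{2|d|}\,\lambda_*\le C\Sigma/h.\tag{13}$$

**Effect on the scalogram.** Let $\phi^s$ be the part of $\phi$ with frequencies $|d|\le1/s$. It is real, so the derivative of $|F_s|$ is at most $|\dot F_s-i\phi^sF_s|$ in absolute value. With $u_k^s=\lambda_k\Psi(sk)$,
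$$\mathbb E\|\dot F_s-i\phi^sF_s\|^2\le2\sum_d|\phi_d|^2\sum_k\big|u^s_{k+d}-1_{s|d|\le1}\,u_k^s\big|^2.$$
The factor $2$ accounts for the aliasing of $d=\pm N/2$. We claim that the inner sum, summed over all scales, is at most $C\lambda_*^2|d|$.

For the scales with $s|d|>1$, this follows from $\sum_k\Psi(sk)^2\le C/s$. For the others, write
$$u^s_{k+d}-u^s_k=(\lambda_{k+d}-\lambda_k)\Psi(s(k+d))+\lambda_k\big(\Psi(s(k+d))-\Psi(sk)\big).$$
The first term is handled by unimodality and $\sum_s\Psi(s\xi)^2\le C$. By (W), $\Psi$ has bounded variation and is Hölder continuous with exponent $q'=\min(q,1)$. At scale $s$, the second term thus contributes at most $C\lambda_*^2|d|(s|d|)^{q'}$. Summing this geometric series proves the claim.

Consequently, $\mathcal I=\tau^{-2}\sum_{s,t}|\dot F_s(t)-i\phi^s(t)F_s(t)|^2$ satisfies
$$\mathbb E\,\mathcal I\le C\sigma_*^{-2}\sum_d|d||\phi_d|^2\le\frac C{\sigma_*^2h}.$$

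**Decorrelation.** Let $O=f(x)\overline{f(x')}$. Let $\mathcal L$ be the derivative of the log-likelihood of $Y$ along the flow. It is the sum over $s,t$ of $Z_s(t)/\tau$ times the derivative of $|F_s(t)|$. So $\mathbb E[\mathcal L^2\mid X]\le\mathcal I$. The equivalence of Gaussian moments, applied to each term of $\mathcal I$, gives
$$\mathbb E|O\mathcal L|^2\le C\Sigma^4\,\mathbb E\,\mathcal I.$$

For any bounded function $\xi$, the flow leaves $\mathbb E[\xi(Y)O]$ unchanged. Differentiating gives $\mathbb E[\dot O+O\mathcal L\mid Y]=0$. By (13), $\dot O$ equals $i(1-\phi(x'))O$ up to a term of $L^2$-norm at most $C\Sigma^2/h$. Hence
$$\big(\mathbb E|\mathbb E[O\mid Y]|^2\big)^{1/2}\le C\Sigma^2\Big(|\phi(x')|+\frac1h+\frac1{\sigma_*\sqrt h}\Big).$$

If $g$ is a function of $Y$ with $\|g\|=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\langle f,g\rangle|^2\le\Big(\frac1{N^2}\sum_{x,x'}\mathbb E\big|\mathbb E[f(x)\overline{f(x')}\mid Y]\big|^2\Big)^{1/2}.$$
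We conclude with $\|\phi\|\le C/h$ and $h\ge\log B$. ∎

## VIII. Conclusion

For Morlet-type wavelets and white measurement noise, the spectrum of a Gaussian signal decides whether slowly varying phases prevent its recovery. If $0<\beta<2q+1$, the coarse scales synchronize the whole signal, and division from low to high frequencies recovers it in quasi-linear time, with a nearly optimal, size-independent error bound. If $\beta\le0$, no method recovers it at a fixed noise level.

It remains open whether $\theta=1$ can be reached, and whether the same guarantee holds for the much more practical algorithm of [Waldspurger, 2017].

## Appendix A. Proof of Lemma IV.1

We use the following estimate. Let $u\ge1/N$. Suppose that $\mu$ is supported in an interval of length at most $4/u$ inside $(0,N)$, and that $|\mu^{(j)}|\le\mathsf Bu^j$ for $0\le j\le r+2$. Then the kernel of $\mu(D)$ is bounded by
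$$C_r\,\mathsf B\,(1+|t|/u)^{-r}P_u(t).\tag{14}$$
For $u\le1$, this follows from integration by parts and Poisson summation. For $u>1$, there are at most five frequencies and $P_u\asymp1/N$.

By (W),
$$c\,\xi^qe^{-C\xi^\gamma}\le\Psi(\xi)\le C\xi^qe^{-c\xi^\gamma},\qquad|\xi^j\Psi^{(j)}(\xi)|\le C_j(1+\xi)^{j\gamma}\Psi(\xi).\tag{15}$$

**Items 1 and 5.** Apply (14) to $\tilde\chi(k/K')\Psi(sk)$ and to $\chi(k/K)/\Psi(s'k)$.

**Item 2.** Let $m$ be regular and $z\in\mathcal R$. Since $s/T\asymp\ell^{1/\gamma-1}$ is small, $v\asymp T^{(\beta-1)/2}(s/T)^q$. The multiplier
$$S_{m'}\,\tilde\chi(k/K')\,\Psi(sk)\,e^{ikz}/v$$
is thus bounded by $Cx^be^{-cx}$. Since $sK'\le Cx$, each derivative costs at most a factor $C(1+x)^\gamma/K'$. Apply (14) with $u=1/K'$. When $x>1$, use $P_{1/K'}\le CxP_T$. Powers of $x$ are absorbed by taking $c_0$ small.

For a bottom octave, the multiplier of $L$ is $\Psi(sk)e^{-y(k-1)}/\Psi(s)$. The function $\Psi(\xi)/\xi^q$ is comparable to a constant on bounded intervals and is eventually decreasing. For $k\ge1$, the multiplier is therefore at most $Ck^qe^{-y(k-1)}$.

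If $m'=0$, only $k=1$ occurs and the bound is immediate. If $m'\ge1$, then $k-1\ge k/6$ on the support, and $x\ge K'$. The previous argument applies with the bound $Ce^{-cx}$.

**Item 3.** Set $\Delta(k)=\Phi(sk)-\Phi(s\omega)-y(k-\omega)$. Up to the factor $1/S$, the multiplier is $\mu(k)=e^{-\Delta(k)+i(k-\omega)z}$.

Suppose $|m'-m|\le3$, and let $u=\rho|k-\omega|$. By (W) and the choice of $y$,
$$\Delta\ge cu^2,\qquad|\Delta'|\le C\rho u,\qquad|\Delta^{(j)}|\le C_j\ell K^{-j}\le C_j\rho^j\quad(j\ge2).$$
Hence $|\mu^{(j)}|\le C_j\rho^je^{-u}$. Cut $\tilde\chi(k/K')\mu(k)$ with the functions $\varpi(\rho k-\nu')$, apply (14) with width $\rho$, and sum over $\nu'$.

Suppose $|m'-m|>3$, so that $k\le K/10$ or $k\ge9K$. Let $\xi_0$ be such that $\Phi$ is convex on $[\xi_0,\infty)$. For $sk\ge\xi_0$, convexity gives $\Delta(k)\ge c\ell(1+k/K)$. The function $\Delta(k)-\Phi(sk)$ is decreasing, so it is at least $c\ell-C$ for $sk\le\xi_0$. In both cases,
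$$|\mu(k)|\le C\min(1,sk)^q\,e^{-c\ell(1+k/K)}.$$
Each derivative costs at most a factor $(\ell(1+k/K))^C/K'$. By (14), the kernel is at most $C\min(1,K'/K)^qe^{-c\ell(1+K'/K)}P_{1/K'}$. Multiplying by $S_{m'}/S=(K'/K)^{(1-\beta)/2}$ gives the claim.

**Item 4.** Let $\kappa_{s,\nu}$ be the kernel of the multiplier $\varphi_\nu e^\Delta$. On its support, $\rho|k-\omega|\le1$. The above bounds on $\Delta$ and (14) give the first claim.

The multiplier $\mu=\sum_{\nu_1\le\nu\le\nu_2}\varphi_\nu$ satisfies $\|\mu\|_{L^1}\le CK$, $\|\mu'\|_{L^1}\le C$ and $\|\mu''\|_{L^1}\le C\rho$. Its Fourier transform is thus at most $C\min(K,1/|t|,\rho/t^2)$. By Poisson summation, the kernel has $l^1$-norm at most $C\log(K\rho)\le C\log\ell$. ∎

## Appendix B. Proof of Lemma IV.2

We have $|\tilde R_m-R_m|\le C_0\tau|P_{1/K}Z_{s'}|$. By (2), the Gaussian variable $\tau P_{1/K}Z_{s'}(t)$ has standard deviation at most $C\delta S$. This settles the second quantity.

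We use the discrete form of M. Riesz's theorem [Zygmund, 1959]: for $1<p<\infty$, projections onto intervals of frequencies are bounded on $l^p(\mathbb T_N)$, uniformly in $N$. By summation by parts, a multiplier has norm at most $C_p$ times its maximum plus its total variation.

Fix $|z|\le3\rho$. For $K''\ge K$, the multiplier $e^{ik(z-iy)}$, restricted to an interval inside $[-K'',K'']$, thus has norm at most $C_pe^{C\ell K''/K}$.

By Lemma IV.1(1), and by the same estimate for the multiplier $\Psi(sk)(e^{ikh}-1)$,
$$\|F_s\|_p\le C_p\ell^CS,\qquad\|F_s(\cdot+h)-F_s\|_p\le C_p\,\delta\,\ell^CS\quad\text{for }|h|\le2\pi\delta/K.$$

**Noise.** Write
$$(Y_s^{av})^2-|F_s|^2=\big((|F_s|^{av})^2-|F_s|^2\big)+\tau^2(Z_s^{av})^2+2\tau|F_s|^{av}Z_s^{av}.$$
The first term has $\|\cdot\|_p$-norm at most $C_p\delta\ell^CS^2$. The second has norm at most $C_p\tau^2K/(\delta N)=C_p\delta S^2$. Filtering multiplies these bounds by at most $C_pe^{C\ell\Omega}$.

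By Parseval's identity, the kernel $\kappa$ of the filter satisfies $\sum_t|\kappa(t)|^2\le e^{C\ell\Omega}K/N$. Given $f$, the filtered third term is Gaussian. Since averaging is a contraction of $l^2$, its variance at $t$ is at most
$$4\tau^2\sum_{t'}|\kappa(t-t')|^2\,\big(|F_s|^{av}(t')\big)^2.$$
By (2), its $\|\cdot\|_p$-norm is also at most $C_p\delta S^2e^{C\ell\Omega}$.

**Truncation.** Let $K''=2^j\Omega K$ with $j\ge0$, and $F^<=\Psi(sD)\sum_{2^{m'}\le K''/2}f_{m'}$. On the frequencies $K''<|k|\le2K''$, the function $|F_s|^2$ coincides with $|F_s|^2-|F^<|^2$. By Lemma IV.1(1), this difference has norm at most
$$C_pS^2\ell^C\exp\big(-c\ell(K''/K)^\gamma\big).$$
We multiply by $C_pe^{C\ell K''/K}$ and sum over $j$. Since $\gamma>1$ and $\Omega$ is large, the total is at most $C_pS^2e^{-c\ell\Omega^\gamma}\le C_p\delta S^2$.

With the factor in (4), we obtain
$$\|e^{-i\omega z}(\tilde Q-Q)(\cdot+z)\|_p\le C_p\,\delta\,e^{C\ell\Omega}.$$
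Cauchy's formula on $|z|=3\rho$ gives the same bound for $\zeta^Q$. This is of noise size because $\ell\Omega=o(\Lambda)$.

For $\tilde\Xi-\Xi$, apply the noise estimate to the single frequency $k=0$, and use $\Psi(s)^{-2}\le e^{C\ell}$. ∎

## Appendix C. Proof of Lemma IV.3

**The event $\mathcal E$.** In a bottom octave, the multiplier of $L$ equals $1$ at $k=1$ and is at most $Ck^qe^{-c(k-1)}$. Also, $\mathbb E|\hat f[k]|\le C\sqrt k$. Hence $\mathbb E\sup_{\mathbb R}|L'|\le C$, and $\mathbb P(|L(t)|\le2\epsilon)\le C\epsilon^2$ for every real $t$.

Outside an event of probability $C\sqrt\epsilon$, we have $\sup|L'|\le\epsilon^{-1/2}$. A union bound over a grid of step $\epsilon^{3/2}$ then gives $\mathbb P(\min|L|<\epsilon)\le C\sqrt\epsilon$. There are at most $C\ell_0$ triples $(m,s,\nu)$, so
$$\mathbb P(\mathcal E)\le C\ell_0\,e^{-c\ell_0^{0.6}}\le Ce^{-\sqrt{\Lambda_0}}.$$

**Items 1 and 2.** Let $m$ be regular. For $j\ge1$, let
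$$\mathcal K_j=\{k\in\mathbb N:\ 2j-1\le Tk<2j\}.$$
This set has at least $1/(2T)$ elements. For $j\le\lceil\sqrt\ell\rceil$, its elements are at most $K$, and the corresponding $X_k$ are independent of $\mathcal F_m$.

On $\mathcal K_j$, we have $(sk)^\gamma\le CTk\le Cj$. By (15), the numbers $b_k=\lambda_k\Psi(sk)e^{-yk}/v$ thus satisfy
$$\sum_{k\in\mathcal K_j}b_k^2\ge e^{-Cj}.$$

Let $1\le r\le\lceil\sqrt\ell\rceil$. For these frequencies, the coefficient of $X_k$ in $l_j(t)$ is $b_ke^{ikt}(i\rho k)^j/j!$. Apply the Cauchy–Binet formula to the conditional covariance of $(l_0,\dots,l_{r-1})$. Keep only the minors that use one frequency from each of $\mathcal K_1,\dots,\mathcal K_r$. They are Vandermonde determinants whose nodes $\rho k$ are $\ell^{-1/2}$-separated. For large $\ell$, the covariance therefore has determinant at least
$$e^{-Cr^2}\,\ell^{-r^2/2}\prod_{j<r}(j!)^{-2}\ge\ell^{-3r^2}.$$

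This bounds the Gaussian density, whatever its mean. The event $\mathfrak m(t)\le\epsilon$ forces $|l_j|\le\epsilon d^j$ for $j<r$. Hence
$$\mathbb P(\mathfrak m(t)\le\epsilon\mid\mathcal F_m)\le\ell^{3r^2}\prod_{j<r}(\epsilon d^j)^2\le(\ell^{3r}\epsilon)^{2r}.$$
With $r=\lceil\sqrt\ell\rceil$ and $\epsilon=1/\Gamma$, this is at most $e^{-\ell^{1.1}}$, which proves item 1. With $r=p$, integration gives $\mathbb E[\mathfrak m(t)^{-p}\mid\mathcal F_m]\le2\ell^{3p^2}$, which proves item 2.

**Item 3.** Apply the Cauchy–Binet formula to the covariance of $(L_{s,\nu}[f^\circ](t))_{s\in\mathcal S}$, keeping one frequency $k_j\in\mathcal K_j$ for each $j\le M$. Since $s/T\to0$ as $\ell\to\infty$, the coefficient of $X_{k_j}$ is
$$\lambda_{k_j}T^{(1-\beta)/2}(Tk_j)^qe^{ik_jt}\ \cdot\ (1+o(1))\,e^{-y_{s,\nu}k_j}.$$
The first factor does not depend on $s$, and its modulus is of order $\sqrt T$.

The numbers $y_{s,\nu}/T$ stay in a compact subset of $(0,\infty)$, and consecutive ones have ratio at least $a$. The numbers $Tk_j$ lie in $[2j-1,2j]$. A nontrivial combination of $M$ distinct real exponentials has at most $M-1$ real zeros, so $\det(e^{-y_{s,\nu}k_j})\ne0$. By compactness, this determinant is bounded away from zero.

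There are thus at least $(2T)^{-M}$ minors of squared modulus at least $cT^M$. The covariance has determinant at least $c$, so the density is bounded. Item 3 follows. ∎
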